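# EFFICIENT FRONTIERS OF MAXIMIZATION PROBLEMS WITH CONTINUOUS QUASICONCAVE OBJECTIVES ON $R^k$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine which sets are efficient frontiers, over a compact convex feasible set, of $n$ continuous quasiconcave functions defined on $R^k$ or on an open convex subset of it. Apart from compact generation, there is exactly one restriction: the outcome set has no infinite family of disjoint notches of a fixed size. Every such frontier arises in an exchange market whose number of goods is bounded in terms of $n$ alone. The restriction is void for two objectives, but not for three. We exhibit a union of two segments in $R^3$ which is not a frontier for any $k$, even if the objectives need only be defined on the feasible set.

**KEY WORDS.** Multi-objective maximization, quasiconcave functions, efficient frontier, attainable sets of markets.

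## 1. Introduction

Let $S\subset R^k$ be nonempty, compact and convex, and let $f_1,\dots,f_n$, $n\ge2$, be continuous and quasiconcave. We study the problem

$$\max_{x\in S}F(x)=(f_1(x),\dots,f_n(x)) \tag{1}$$

and ask which shapes its efficient frontier $F(E)$ can take, where $E$ is the set of efficient solutions. The frontier and the *outcome set* $Y=F(S)-R^n_+$ determine each other.

Much is known when the objectives are semistrictly quasiconcave. The set $E$ is then connected for $n=2$ (Ref.2) and for $n=3$ (Ref.1), and for $n=2$ the frontier is the graph of a continuous, strictly decreasing function (Ref.1). Benoist proved connectedness for all $n$ (Ref.3), and later contractibility of the frontier (Ref.4). Under plain quasiconcavity, connectedness fails (Refs.2, 5). One may then wonder whether anything at all remains.

The same question has been studied for exchange markets. Billera and Bixby showed that continuous concave utilities yield exactly the convex, compactly generated sets (Ref.6). Weber showed that continuous quasiconcave utilities yield every finite union of translated negative orthants, hence a dense family of sets (Ref.7). He also obtained every compactly generated set that becomes convex after a monotone rescaling of the axes (Ref.8). A bound on the number of goods is known for a dense family (Ref.9). All these results on quasiconcave utilities are sufficient conditions. To our knowledge, no necessary condition beyond compact generation was known.

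In this paper we show that there is a further restriction, and we identify it. Suppose the objectives are continuous and quasiconcave on an open convex set containing $S$. Then the outcome sets are exactly the compactly generated sets which satisfy condition (N) of Section 2 (Theorem 3.1). The condition involves only two outcomes and one unattainable target at a time. A part of it remains necessary when the objectives are defined on $S$ only, so not every compactly generated set is attainable in a market of Weber's kind (Example 2.1). For such objectives the characterization is complete if $n=2$, or if $n=3$ and each objective has a single best efficient outcome (Section 4).

The proofs are self-contained, but several devices have precedents. Lemma 2.1 resembles the piercing theorem of Ref.10. The function $B_\alpha$ below is modelled on the implicit utilities of Ref.11. The splitting of scales into residue classes comes from Ref.12, and the use of goods attached to pairs of traders is in the spirit of Refs.6-9.

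## 2. Notation and Relevant Results

Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1=(1,\dots,1)$. The interval $[a,b)$ is empty if $b\le a$. A set $Y\subset R^n$ is *compactly generated* if $Y=C-R^n_+$ with $C$ nonempty and compact. Such a set is closed, and every outcome set is of this form.

A *market* has $n$ traders with utilities $u_i$, and one unit of each of $m$ goods. An allocation consists of $x_1,\dots,x_n\in R^m_+$ with $\sum x_i=\mathbf 1$. The *attainable set* is the outcome set of the functions $u_i(x_i)$ over the polytope of allocations.

**Definition 2.1** Let $t>0$. A *$t$-notch* of $Y$ is a triple $(y,z,c)$ with $y,z\in Y$ and $c\notin Y$ such that, for every $i$,

$$\min(y_i,z_i)\ge c_i\qquad\text{or}\qquad \max(y_i,z_i)\ge c_i+t. \tag{2}$$

Its *$i$-th interval* is $[y_i,c_i)$. Two notches are *disjoint* if their $i$-th intervals are disjoint for every $i$. The notch is *deep* if some $v\in Y$ satisfies $v_i\ge c_i+t$ for all $i$ with $\max(y_i,z_i)<c_i+t$.

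Thus, wherever one of $y,z$ falls short of the target $c$, the other exceeds it by $t$, and still $c$ cannot be reached. The intervals record the shortfalls of $y$, and at least one of them is nonempty. Our condition is the following.

**(N)** *For no $t>0$ does $Y$ have an infinite sequence of pairwise disjoint $t$-notches.*

**Theorem 2.1** *Let $Y$ be the outcome set of (1).*

*(a) If the $f_i$ are continuous and quasiconcave on an open convex set containing $S$, then (N) holds.*

*(b) If they are continuous and quasiconcave on $S$, then for no $t>0$ is there an infinite sequence of pairwise disjoint deep $t$-notches.*

**Proof.** (a) Let $(y^\nu,z^\nu,c^\nu)$ be pairwise disjoint $t$-notches. Choose $x^\nu,\hat x^\nu\in S$ with $F(x^\nu)\ge y^\nu$ and $F(\hat x^\nu)\ge z^\nu$. Passing to a subsequence, we may assume that $x^\nu$ converges and that, for each $i$, the $i$-th intervals are either all empty, or all nonempty and monotonically ordered on the line. In the latter case each $\nu\ge2$ has a neighbour $\nu(i)=\nu\pm1$ with $f_i(x^{\nu(i)})\ge c_i^\nu$.

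By uniform continuity there is $p\in(0,1)$ such that the points $m^\nu=(1-p)x^\nu+p\hat x^\nu$ satisfy $F(m^\nu)\ge F(x^\nu)-t\mathbf 1$. We claim that $f_i(m^\nu)\ge c^\nu_i$ for all $i$ and all large $\nu$, which contradicts $c^\nu\notin Y$.

This is clear if $y^\nu_i\ge c_i^\nu+t$. If $c_i^\nu\le y_i^\nu<c_i^\nu+t$, then $z_i^\nu\ge c_i^\nu$ by (2), and quasiconcavity applies. If $y_i^\nu<c_i^\nu$, then $z_i^\nu\ge c_i^\nu+t$, and we write

$$m^\nu=(1-p)x^{\nu(i)}+p(\hat x^\nu+h^\nu),\qquad h^\nu=\tfrac{1-p}{p}\,(x^\nu-x^{\nu(i)})\to0 .$$

Since $f_i$ is uniformly continuous on a neighbourhood of $S$, we have $f_i(\hat x^\nu+h^\nu)\ge c_i^\nu$ for large $\nu$. Quasiconcavity applies again.

(b) Choose $\tilde x^\nu\in S$ with $F(\tilde x^\nu)\ge v^\nu$, where $v^\nu$ witnesses deepness. Fix $x^0$ in the relative interior of $S$. Fix $q\in(0,1)$ with $\|F((1-q)x+qx')-F(x)\|\le t/2$ for all $x,x'\in S$. Replace $\hat x^\nu$ by

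$$(1-q)\hat x^\nu+q\big((1-q)\tilde x^\nu+qx^0\big).$$

At the new point, $f_i\ge c_i^\nu+t/2$ if $z_i^\nu\ge c_i^\nu+t$, and $f_i\ge c_i^\nu$ if $\max(y^\nu_i,z^\nu_i)<c^\nu_i+t$. Moreover, $S$ contains a relative ball around it whose radius does not depend on $\nu$. Hence $\hat x^\nu+h^\nu\in S$ for large $\nu$, and the argument of (a) goes through. ■

**Example 2.1** Let $P\subset R^3$ consist of the points $(s,1,-s)$ and $(1,s,-s)$, $0\le s\le1$. This is a polygonal arc, and none of its points dominates another. For $\frac14\le s\le\frac12$ and $0<h\le\frac14$, the triple

$$y=(s,1,-s),\qquad z=(1,s,-s),\qquad c=(s+h,s+h,-s)$$

is a deep $\frac14$-notch of $P-R^3_+$, with $v=(1,0,0)$. Its only nonempty interval is $[s,s+h)$, so infinitely many of these notches are pairwise disjoint. By Theorem 2.1(b), $P$ is not the efficient frontier of any problem (1). In particular, $P-R^3_+$ is not attainable in any market with finitely many goods and continuous quasiconcave utilities.

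The properties we study are invariant under translations and dilations. So from now on we assume that

$$Y=Z-R^n_+,\qquad Z=Y\cap Q,\qquad Q=[0,1]^n .$$

In any $t$-notch we may raise $y$ and $z$ to points of $Z$, and then replace the negative coordinates of $c$ by $0$. This gives a $t$-notch in $Q^3$ whose intervals are contained in the old ones.

**Lemma 2.1** *If (N) holds, then for each $t>0$ there is a finite set $G(t)\subset R$ which meets at least one interval of every $t$-notch.*

**Proof.** It suffices to treat notches in $Q^3$. By compactness, it is enough to show that each $s\in Q$ has a neighbourhood such that one finite set serves for all notches with $c$ in that neighbourhood.

If this fails at $s$, there are $t$-notches with $c^\nu\to s$ whose intervals contain none of $s_1,\dots,s_n$ and no multiple of $1/\nu$. Lower all coordinates of $c^\nu$ slightly. We still have $t$-notches, because $Y$ is closed. The nonempty $i$-th intervals now converge to $s_i$, but their closures do not contain $s_i$. Hence a subsequence is pairwise disjoint, contrary to (N). ■

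## 3. The Main Result

We assume (N) and construct a market. The plan is as follows. We first pass from two outcomes to arbitrarily many (Lemma 3.1). This separates each unattainable target from $Z$ by a weighted sum of nonlinear functions (Lemma 3.2). These functions come from an infinite-dimensional family, so we replace them by functions from one space of bounded dimension (Lemmas 3.3-3.5). A basis of that space supplies the goods.

A *$t$-chain* for $c\in Q$ is a finite sequence $y^1,\dots,y^b$ in $Z$ such that, for every $i$, either all $y_i^a\ge c_i$ or some $y_i^a\ge c_i+t$. The interval $[y_i^a,c_i)$ is *exposed* if $y_i^1,\dots,y_i^a$ are all less than $c_i+t$. A $t$-chain is also a $t'$-chain for $t'<t$, and it acquires no new exposed intervals.

**Lemma 3.1** *For each $t>0$ there is a finite set $G'(t)$ such that $c\in Y$ whenever $c$ has a $t$-chain whose exposed intervals all miss $G'(t)$.*

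**Proof.** Call $i$ *unserved* if $y_i^1<c_i+t$ and some $y_i^a<c_i$. By induction on $u$, we find a set $G(u,t)$ that works for chains with at most $u$ unserved coordinates. If $u=0$, then $c\le y^1$ and there is nothing to prove.

Let $u\ge1$ and $\Gamma=G(t/2)$. Choose $\eta\in(0,t/2)$ so that distinct points of $\Gamma$ are more than $3\eta$ apart. Let $G(u,t)$ consist of $\Gamma$, of $G(u-1,\eta)$, and of the multiples of $\eta/2$ in $[0,1]$. Consider a chain whose exposed intervals miss this set. They are all shorter than $\eta$.

Let $U\ne\varnothing$ be the set of unserved coordinates, and put $I=\{i:y_i^1\ge c_i+t\}$. Delete the terms strictly between $y^1$ and the first term that reaches $c_j+t$ in some coordinate $j\in U$. We may thus assume $y_j^2\ge c_j+t$. Each $\eta$-chain used below has its unserved coordinates in $U\setminus\{j\}$, and its nonempty exposed intervals are among the original ones. So the induction hypothesis applies to it.

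*Case 1: $\Gamma$ meets $[c_j-2\eta,c_j)$.* Then $\Gamma$ misses $[c_j,c_j+\eta)$, hence also $[y_j^1,c_j+\eta)$. Define $\hat c$ by

$$\hat c_j=c_j+\eta,\qquad \hat c_i=c_i+t/2\ \ (i\in I),\qquad \hat c_i=\min(y_i^1,y_i^2)\ \text{ otherwise}.$$

The triple $(y^1,y^2,\hat c)$ satisfies (2) with $t/2$, and its intervals miss $\Gamma$. Hence $\hat c\in Z$. Now $\hat c,y^2,\dots,y^b$ is an $\eta$-chain for $c$, so $c\in Y$.

*Case 2: $\Gamma$ misses $[c_j-2\eta,c_j)$.* Let $c^1$ and $c^2$ agree with $c$ outside $I\cup\{j\}$, and put

$$c_j^1=\max(c_j-2\eta,0),\qquad c_j^2=c_j+t/2,\qquad c_i^1=c_i+t/2,\quad c_i^2=0\quad(i\in I).$$

Since $y^1_j>c_j-\eta$, the sequence $y^1,\dots,y^b$ is an $\eta$-chain for $c^1$ in which $j$ is served. Also $y^2,\dots,y^b$ is an $\eta$-chain for $c^2$. Hence $c^1,c^2\in Y$. The triple $(c^1,c^2,c)$ satisfies (2) with $t/2$ and its intervals miss $\Gamma$, so $c\in Y$. ■

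Fix finite sets $G_1\subset G_2\subset\dots\subset[0,1)$ such that $G_l$ contains all points of $G'(2^{-l})$ and all multiples of $2^{-l}$ that lie in $[0,1)$. For $0\le a<b\le1$ put

$$d(a,b)=2^{1-l},\quad\text{where $l$ is the least index with } G_l\cap[a,b)\ne\varnothing .$$

Put $d(a,b)=0$ if $a\ge b$. Then $b-a\le d(a,b)\le1$, and $d(a,b)$ is nonincreasing in $a$. For $t\le1/2$, choosing $l$ with $2^{-l}\le t<2^{1-l}$ in Lemma 3.1 gives:

$$c\in Y\ \text{ if $c$ has a $t$-chain with } d(y_i^a,c_i)<t\text{ for all exposed intervals.} \tag{3}$$

Below, $\alpha$ denotes a continuous, strictly increasing function on $[0,1]$ with $0\le\alpha(t)\le t$. We set

$$B_\alpha(a,b)=\alpha(a-b)\ \text{ if } a\ge b,\qquad B_\alpha(a,b)=-d(a,b)\ \text{ if } a<b .$$

**Lemma 3.2** *Let $\alpha(t)=(2^{-n}t)^{2n}/(n+1)$. Let $c\in Q$, and let $J_0$ be a set of indices such that no $v\in Y$ has $v_i\ge c_i$ for all $i\in J_0$. Then there are a nonempty $J\subset J_0$ and numbers $\lambda_i>0$ such that*

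$$\sum_{i\in J}\lambda_iB_\alpha(y_i,c_i)\le0\qquad\text{for all } y\in Z .$$

**Proof.** Suppose not. By the separation theorem and Carathéodory's theorem, some convex combination of at most $n+1$ vectors $(B_\alpha(y_i,c_i))_{i\in J_0}$, $y\in Z$, has all its coordinates positive. For $j\in J_0$, let $y^j$ be the point which contributes most to coordinate $j$, and let $p_j$ be its weight. Put $s_j=y_j^j-c_j>0$ and $\varepsilon_j=2^{-n}s_j$. Then

$$p_i\,d(y_j^i,c_j)<(n+1)\,p_j\,\alpha(s_j)=p_j\,\varepsilon_j^{2n}\qquad(i,j\in J_0).$$

We first order the indices. Let $r_i=\log(1/\varepsilon_i)$. Choose $\theta_i\in[\log p_i-2nr_i,\ \log p_i]$ so that $|\theta_i-\theta_l|>\max(r_i,r_l)$ for $i\ne l$. This can be done in order of increasing $r_i$, since the earlier choices exclude at most $n-1$ intervals of length $2r_i$. Renumber so that $J_0=\{1,2,\dots\}$ and $\theta_1>\theta_2>\cdots$. Then

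$$d(y_j^i,c_j)<e^{\theta_j-\theta_i}<\varepsilon_l\qquad\text{whenever } i<j \text{ and } i\le l\le j. \tag{4}$$

For a block $I=\{a,\dots,b\}\subset J_0$, define $v^I\in Q$ by

$$v_a^I=c_a+2^{a-b}s_a,\qquad v^I_j=c_j\ \ (a<j\le b),\qquad v_j^I=\min_{i\in I}y_j^i\ \ (j\notin I).$$

We show by induction on $b-a$ that $v^I\in Z$. For $I=J_0$ this is the desired contradiction. If $a=b$, then $v^I=y^a$.

Otherwise, let $l\in I$ minimize $\varepsilon_l$. For $i\in I$ let $I(i)$ be the block $\{i,\dots,l-1\}$, $\{l\}$ or $\{i,\dots,b\}$, according as $i<l$, $i=l$ or $i>l$. The points $v^{I(a)},\dots,v^{I(b)}$ belong to $Z$ by induction. They form an $\varepsilon_l$-chain for $v^I$, because $v_j^{I(j)}\ge v_j^I+\varepsilon_l$ for $j\in I$, while $v_j^{I(i)}\ge v^I_j$ for $j\notin I$.

A nonempty exposed interval thus has the form $[v_j^{I(i)},c_j)$, with $i<j$ in $I$ and $j\notin I(i)$. Its left end is $y_j^{i'}$ for some $i'\in I(i)$, and then $i'<j$ and $i'\le l\le j$. By (4) and (3), $v^I\in Y$. ■

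The next three lemmas depend on the sets $G_l$, but not otherwise on $Y$. A *gauge* is a nondecreasing function from $(0,1]$ to $(0,1]$, with the value $0$ at $0$.

**Lemma 3.3** *Let $n\ge1$. There are a gauge $\xi$ and a space of bounded functions on $[0,1]$, of dimension at most $4$, which for each $c\in[0,1]$ contains functions $A,D$ with $|A|\le1$, $0\le D\le\frac12$, $A(c)=0$ and*

$$0\le A(y)\le \frac{D(y)}{4n}\quad(y\ge c),\qquad\quad -A(y)\ge D(y)\ge\xi(d(y,c))\quad(y<c).$$

**Proof.** Enumerate $\bigcup G_l$ as $g_1,g_2,\dots$, listing $G_1$ first, then $G_2\setminus G_1$, and so on. Let $\kappa=1/(8n)$ and

$$U(y)=\sum_{g_j<y}\kappa^j,\qquad U'(y)=\sum_{g_j<y}\kappa^{2j},\qquad M=U-U(c),\qquad M'=U'-U'(c).$$

Both $M$ and $M'$ have the sign of $y-c$. Comparing each sum with its largest term gives $(1-\kappa)^2M^2\le|M'|\le M^2$. Take $D=M^2$ and $A=M'-(1-\kappa)^2M^2$, which lie in the span of $1,U,U^2,U'$. Then $0\le A\le2\kappa D$ for $y\ge c$, and $A\le-2(1-\kappa)^2D\le-D$ for $y<c$. Finally, $D(y)\ge\kappa^{2|G_l|}$ if $[y,c)$ meets $G_l$, which provides $\xi$. ■

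**Lemma 3.4** *Let $\eta$ be a gauge. There are a space $W$ of bounded functions on $[0,1]$ with $\dim W\le17$, a gauge $\zeta$, a number $\tau_0\in(0,1]$, and a function $K\ge1$ on $(0,\tau_0]$ which is bounded on compact subintervals, with the following property. For each $c\in[0,1]$ there is $\varphi\in W$ with*

$$\zeta(|y-c|)\le\varphi(y)\le\eta(|y-c|),$$

*and for each $\tau\in(0,\tau_0]$ there is $e\in W$ such that:*

*(i) $e(y)\ge0$ if $y\ge c$, and $e(y)\le-1$ if $d(y,c)\ge\eta(\tau)$;*

*(ii) $e\le\eta(\tau)\big(1+K(\tau)\varphi\big)$ and $|e|\le\eta(\tau)K(\tau)$;*

*(iii) $K(\tau)\varphi(y)\le\eta(\tau)$ if $|y-c|\le\tau$.*

**Proof.** Let $t_0=1$. Given $t_j$, let $\Gamma_j=G_{l_j}$, where $l_j$ is larger than the earlier indices and $2^{1-l_j}\le t_j$. Then choose a positive $t_{j+1}\le\min(\eta(t_j),t_j/2)$ which is less than the distance between any two points of $\Gamma_j$. An interval $[y,c)$ meets $\Gamma_j$ if $d(y,c)\ge t_j$, and it contains two points of $\Gamma_j$ if $c-y\ge t_j$.

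Let $\mu_j$ be a probability measure with support $\Gamma_j$, such that the mass to the right of each atom is at most $\frac12t_{j+1}^3$ times the mass of that atom. Let $m_j$ be the least mass of an atom. Choose $a_j>0$ with $\sum a_j\le1$ and $\sum_{i>j}a_i\le\frac12t_{j+1}^3a_jm_j$.

Put $\tau_0=t_2$. For $\tau\le\tau_0$, let $j\ge4$ be given by $t_{j-1}<\tau\le t_{j-2}$. Then $\eta(\tau)\ge t_j$.

*Construction of $e$.* If $c=0$, take $e=0$. Otherwise let $g^*$ be the largest point of $\Gamma_j$ below $c$. The set $\Gamma_{j-4}$ has at most one point $g$ in $[c,c+t_{j-3}]$. Put $q(s)=(s-g)^2$ if there is one, and $q=1$ if not. In both cases $q(g^*)\ge t_{j+1}^2$. With $\mu'=\sum_{i\equiv j\ (\mathrm{mod}\ 4)}a_i\mu_i$, define

$$e(y)=\frac{\int_{[0,y)}q\,d\mu'-\int_{[0,c)}q\,d\mu'}{q(g^*)\,a_j\,\mu_j\{g^*\}} .$$

This function is nondecreasing, vanishes at $c$, and is at most $-1$ for $y\le g^*$. Hence (i) holds. Also $|e|\le C_j:=(t_{j+1}^2a_jm_j)^{-1}$.

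On $[c,c+t_{j-3}]$, the measures $\mu_i$ with $i\le j-4$ contribute nothing to the numerator, by the choice of $q$. The remaining ones contribute at most $t_{j+1}^3a_j\mu_j\{g^*\}$. Therefore

$$e(y)\le t_{j+1}\qquad\text{for } y\le c+t_{j-3}. \tag{5}$$

*Construction of $\varphi$.* Let $\mu=\sum b_i\mu_i$, with $b_i>0$ to be chosen and $\sum b_i\le t_3$. With $T=[\min(y,c),\max(y,c))$, put

$$\varphi(y)=\tfrac12\iint_{T\times T}(s-s')^2\,d\mu\,d\mu=M_0M_2-M_1^2 .$$

Here $M_h=U_h(y)-U_h(c)$ and $U_h(y)=\int_{[0,y)}s^h\,d\mu$.

If $|y-c|\ge t_i$, then $\varphi(y)\ge z_i:=(b_im_it_{i+1})^2$, which provides $\zeta$. If $|y-c|\le t_i$ with $i\ge1$, then $T$ contains at most one point of $\Gamma_{i-1}$, so $\varphi(y)\le\sum_{i'\ge i}b_{i'}$.

Put $K(\tau)=K_j:=C_j/(t_jz_{j-3})$. Of the numbers $b_i$, only $b_{j-3}$ enters $K_j$. So we can choose them successively with

$$K_j\sum_{i\ge j-2}b_i\le t_j\qquad(j\ge4).$$

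This gives (iii). Property (ii) follows from (5), from $|e|\le C_j\le t_jK_j$, and from $C_j\le t_jK_j\varphi(y)$ for $y\ge c+t_{j-3}$. The bound $\varphi(y)\le\eta(|y-c|)$ follows from (iii) if $|y-c|\le t_2$, and from $\varphi\le t_3\le\eta(t_2)$ otherwise.

Finally, let $W$ be spanned by $1$, $U_0,U_1,U_2$, $U_0U_2-U_1^2$, and the twelve functions $\int_{[0,y)}s^h\,d\mu'$, for $h\le2$ and the four residue classes. ■

For $c\in Q$ and positive weights $\lambda_1,\dots,\lambda_n$, put

$$X(\alpha,c,\lambda)=\Big\{y\in Q:\sum_i\lambda_iB_\alpha(y_i,c_i)\le0\Big\},\qquad \delta=\frac{\min\lambda_i}{\max\lambda_i}.$$

The next lemma is the core of the construction. The point is that the gauge $\sigma$ does not deteriorate as $\delta\to0$; this is what will make the utilities continuous.

**Lemma 3.5** *For every $n\ge1$ and every $\alpha$, there are gauges $\sigma,\beta$ and a space $V$ of bounded functions on $Q$, with $\dim V$ bounded in terms of $n$ alone, as follows. For all $c$ and $\lambda$ there are $\ell_i\in V$ and $w_i\in[\beta(\delta),1]$, $i=1,\dots,n$, such that*

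*(a) $|\ell_i(y)|\le w_i\|y-c\|$ for $y\in Q$;*

*(b) $\ell_i(y)\ge w_i\,\sigma(y_i-c_i)$ for $y\in Q$ with $y_i\ge c_i$;*

*(c) $\sum_i\ell_i(y)\le-\beta(\delta)\,\sigma(\|y-c\|)$ for $y\in X(\alpha,c,\lambda)$.*

**Proof.** Write $X=X(\alpha,c,\lambda)$, $r=\|y-c\|$ and $d_i=d(y_i,c_i)$.

*Step 1: weights of comparable size.* If $y\in X$ and $r>0$, then some $j$ has $d_j\ge\delta\alpha(r)/n$. Indeed, let $|y_i-c_i|=r$. If $y_i<c_i$, then $d_i\ge r$. Otherwise $\lambda_i\alpha(r)\le\sum_j\lambda_jd_j$.

Let $A_i,D_i$ be the functions of $y_i$ given by Lemma 3.3 for $c_i$. Since $\delta\alpha(r)\ge\min(\delta,\alpha(r))^2$, the above $j$ satisfies

$$D_j\ge\xi(\delta^2/n)\;\xi(\alpha(r)^2/n).$$

Apply Lemma 3.4 to the gauge $\frac12\min\{t,\xi(\alpha(t)^2/n)\}$. Let $\Theta(y)$ be the average of the resulting functions $\varphi$, taken at $y_i$ for the points $c_i$. Then $\zeta(r)/n\le \Theta\le r/2$, and $\rho:=\xi(\delta^2/n)\Theta$ satisfies $\rho\le D_j$. Define

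$$g_i=A_i\prod_{l\ne i}(D_l+\rho).$$

We have $|g_i|\le1$, and $g_i\ge0$ where $y_i\ge c_i$. On $X\setminus\{c\}$, each ratio $A_i/(D_i+\rho)$ is at most $1/(4n)$, and the $j$-th is at most $-1/2$. Hence

$$\sum_i g_i\le-\beta_0(\delta)\,\Theta^n\ \text{ on } X,\qquad \beta_0(\delta)=\tfrac14\,\xi(\delta^2/n)^n. \tag{6}$$

The same holds with $\delta$ replaced throughout by any fixed $\delta_0\le\delta$. In that case the functions

$$\ell_i=\Theta\Big(g_i+\frac{\beta_0(\delta_0)}{2n}\,\Theta^n\Big)$$

satisfy (a)-(c) with $w_i=1$, $\beta=1$, and any gauge $\sigma\le\beta_0(\delta_0)(\zeta/n)^{n+1}/(2n)$. This settles $n=1$. For $n\ge2$, it settles all $\lambda$ with $\delta\ge\delta_0$, where $\delta_0>0$ is fixed in Step 2.

*Step 2: splitting the weights.* We use induction on $n$. Apply the lemma, with $\alpha/2$, to every nonempty proper subset of the coordinates. Let $V'$ be the sum of the resulting spaces, and let $\sigma',\beta'$ be gauges that serve for all of them. For $\tau\in(0,1]$ put

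$$\delta_\tau=\Big(\frac{\alpha(\tau)}{2n}\Big)^n,\qquad \varepsilon_\tau=\tfrac14\beta'(\delta_\tau)\beta_0(\delta_\tau),$$

$$\eta(\tau)=\min\Big\{\frac{\beta'(\delta_\tau)\sigma'(\tau)}{n},\ \frac{\delta_\tau\,\alpha(\varepsilon_\tau/n)}{2n},\ \frac{\varepsilon_\tau}{3n^2}\Big\}.$$

Apply Lemma 3.4 a second time, to this gauge $\eta$. We obtain $\zeta'$, $\tau_0$, $K$, and functions $\varphi_j,e_j$ of $y_j$ for the points $c_j$. Put $\delta_0=\delta_{\tau_0}$.

Let $\delta<\delta_0$, so that $\delta=\delta_\tau$ for some $\tau<\tau_0$. We abbreviate $\varepsilon=\varepsilon_\tau$, $\eta=\eta(\tau)$ and $K=K(\tau)$. When the $\lambda_i$ are sorted, two consecutive ones have ratio at most $\delta^{1/n}$. So the coordinates split into nonempty sets $H$ and $L$ with $\max_L\lambda_i\le\delta^{1/n}\min_H\lambda_i$.

For $I=H,L$, let $\ell_i',w_i'$ $(i\in I)$ be given by the induction hypothesis for $c_I,\lambda_I$. Then $w_i'\ge\beta'(\delta)$. Put $\Sigma_I=\sum_{i\in I}\ell_i'$. We claim that, for $y\in X$,

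$$\Sigma_H\le-n\eta\quad\text{if } \|y_H-c_H\|>\tau, \tag{7}$$

$$\Sigma_L\le\varepsilon\quad\text{if } d_j<\eta\text{ for all } j\in H. \tag{8}$$

To see this, write $\sum_{i\in I}\lambda_iB_\alpha(y_i,c_i)=T_I^+-T_I^-$, separating the positive and the negative terms. Let $I'$ be the complement of $I$. Since $y\in X$, we have $T_I^+-T_I^-\le T_{I'}^-$. If $y_I\notin X(\alpha/2,c_I,\lambda_I)$, then $T_I^-<T_I^+/2$. So $T_I^-<T_I^+/2<T_{I'}^-$, and therefore

$$\lambda_i\,\alpha(|y_i-c_i|)<2T_{I'}^-\qquad(i\in I).$$

For $I=H$ this gives $\alpha(\|y_H-c_H\|)<2n\delta^{1/n}=\alpha(\tau)$. Thus in the situation of (7) we have $y_H\in X(\alpha/2,c_H,\lambda_H)$, and (c) yields (7).

For $I=L$, in the situation of (8), it gives $\alpha(\|y_L-c_L\|)<2n\eta/\delta\le\alpha(\varepsilon/n)$, and (a) yields (8). If instead $y_L\in X(\alpha/2,c_L,\lambda_L)$, then $\Sigma_L\le0$.

*Step 3: joining the two parts.* Let $\Phi=\sum_{j\in H}\varphi_j$, and define

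$$\tilde\ell_j=K\Phi\,\ell_j'+n\,e_j\quad(j\in H),\qquad\qquad\tilde\ell_j=\ell_j'\quad(j\in L).$$

Let $y\in X$. Either (8) applies, or some $e_j\le-1$ while $\Sigma_L\le n$. In both cases Lemma 3.4(ii) gives

$$\sum_j\tilde\ell_j\le K\Phi\,\Sigma_H+\varepsilon+n\eta\,(n+K\Phi).$$

If $\|y_H-c_H\|>\tau$, the right side is at most $\varepsilon+n^2\eta$, by (7). Otherwise $K\Phi\le n\eta$ by Lemma 3.4(iii), and $\Sigma_H\le n$, so it is at most $\varepsilon+3n^2\eta$. Hence $\sum\tilde\ell_j\le2\varepsilon$ on $X$.

We remove this error with the functions of Step 1. Put

$$\ell_j=\frac{\Theta\,\big(\Theta^n\tilde\ell_j+\beta'(\delta)\,g_j\big)}{nK},\qquad w_j=w_j'\ \ (j\in H),\qquad w_j=\frac{w_j'}{nK}\ \ (j\in L).$$

Property (a) follows from $\Theta\le r/2$, $\Phi\le n$, $|e_j|\le\eta K$ and $n\eta\le\beta'(\delta)\le w_j'$. If $t=y_j-c_j\ge0$, then $e_j\ge0$ and $g_j\ge0$, so

$$\ell_j\ge w_j\,(\zeta(t)/n)^{n+1}\,\zeta'(t)\,\sigma'(t)/n .$$

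By (6) and the definition of $\varepsilon$,

$$\sum_j\ell_j\le-\frac{\beta'(\delta)\beta_0(\delta)}{2nK}\,\Theta^{n+1}\qquad\text{on } X .$$

Thus the gauge $\sigma=\beta_0(\delta_0)(\zeta/n)^{n+1}\zeta'\sigma'/(2n)$ serves for all $\delta$. For $\delta<\delta_0$, let $\beta(\delta)$ be the infimum of $\beta'\beta_0/(2nK)$ over $[\delta,\delta_0)$, which is positive.

Finally, each $\ell_j$ is a polynomial, of degree bounded in terms of $n$, in elements of $V'$ and of the spaces of Lemmas 3.3 and 3.4. These spaces do not depend on $c$ or $\lambda$. This gives $V$. ■

**Theorem 3.1** *For each $n\ge2$ there is an integer $m(n)$ such that, for a compactly generated set $Y\subset R^n$, the following are equivalent.*

*(i) $Y$ is the outcome set of a problem (1), for some $k$, whose objectives are continuous and quasiconcave on an open convex set containing $S$.*

*(ii) $Y$ satisfies (N).*

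*(iii) $Y$ is the attainable set of a market with $m\le m(n)$ goods, whose utilities are continuous, nondecreasing and quasiconcave on all of $R^m$.*

**Proof.** Clearly (iii) implies (i), and (i) implies (ii) by Theorem 2.1(a). Assume (ii).

*The goods.* Apply Lemma 3.5, with the $\alpha$ of Lemma 3.2, to every nonempty set of coordinates. Let $V$ be the sum of the resulting spaces, and let $\sigma$ serve for all of them. Let $\gamma=(\gamma_1,\dots,\gamma_N)$ be a basis of $V$ with $|\gamma_h|\le1$. Choose $C$ with $\|a\|_1\le C\sup_Q|a\cdot\gamma|$ for all $a\in R^N$.

To each ordered pair $(i,j)$ of distinct traders we attach a block of $N$ goods, so that $m=n(n-1)N$. For $y\in Z$, give $\frac12(\mathbf 1+\gamma(y))$ of block $(i,j)$ to trader $i$, and $\frac12(\mathbf 1-\gamma(y))$ to trader $j$. This defines an allocation $b_1(y),\dots,b_n(y)$.

*The utilities.* Let $\Pi_i$ be the set of price vectors $p\ge0$ of sum $1$ which vanish outside the blocks involving $i$. The function

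$$\hat\sigma(t)=\frac1{2nC}\int_0^t\sigma(\min(s,1))\,ds\qquad(t\ge0)$$

is convex, strictly increasing and unbounded, and $\hat\sigma\le\sigma/(2nC)$ on $[0,1]$. With $\inf\varnothing=+\infty$, define

$$\mathcal E_i(t,p)=\inf\{p\cdot b_i(y)-\hat\sigma(y_i-t):y\in Z,\ y_i\ge t\},$$

$$u_i(x)=\sup\{t\in R: p\cdot x\ge \mathcal E_i(t,p)\text{ for all } p\in\Pi_i\}.$$

By convexity of $\hat\sigma$,

$$\mathcal E_i(t-h,p)\le \mathcal E_i(t,p)-\hat\sigma(h)\qquad(h>0). \tag{9}$$

Hence $u_i$ is finite, nondecreasing and quasiconcave on $R^m$, and $u_i\le\max_Zy_i$. By (9), $\|x-x'\|\le\hat\sigma(h)$ implies $|u_i(x)-u_i(x')|\le h$, so $u_i$ is continuous. Since $u_i(b_i(y))\ge y_i$, the attainable set contains $Y$.

*Nothing else is attainable.* Suppose that an allocation $(x_i)$ has its utility vector outside $Y$. Choose $c\notin Y$ with $c_i<u_i(x_i)$ for all $i$. Let $J_0=\{i:c_i\ge0\}$, and replace the other coordinates of $c$ by $0$. No point of $Y$ reaches $c$ on $J_0$. So Lemmas 3.2 and 3.5 give $J\subset J_0$ and $\ell_i,w_i$ $(i\in J)$ satisfying (a) and (b), with $\sum_{i\in J}\ell_i\le0$ on $Z$. We have $|J|\ge2$, because $J=\{i\}$ would give $\max_Zy_i\le c_i$.

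Let $i_0\in J$ have the largest $w_i$. For $j\in J\setminus\{i_0\}$ write $\ell_j=a_j\cdot\gamma$. Here $a_j\ne0$, by (b) and $c_j<1$. Price block $(j,i_0)$ at the positive part of $a_j$, block $(i_0,j)$ at its negative part, and all other goods at zero. Call this price vector $p$. Put $\pi_j=\|a_j\|_1$ and $\pi_{i_0}=\sum_{j\in J\setminus\{i_0\}}\pi_j=p\cdot\mathbf 1$. By (a), $0<\pi_i\le nCw_i$ for all $i\in J$. For $y\in Z$,

$$p\cdot b_j(y)=\tfrac12\big(\pi_j+\ell_j(y)\big),\qquad p\cdot b_{i_0}(y)=\tfrac12\Big(\pi_{i_0}-\sum_{j\in J\setminus\{i_0\}}\ell_j(y)\Big)\ge\tfrac12\big(\pi_{i_0}+\ell_{i_0}(y)\big).$$

Let $p^i\in\Pi_i$ be the restriction of $p/\pi_i$ to the blocks involving $i$. By (b), $\mathcal E_i(c_i,p^i)\ge\frac12$ for $i\in J$. Since $u_i(x_i)>c_i$, (9) gives $p^i\cdot x_i>\frac12$. Therefore

$$p\cdot\mathbf 1\ \ge\ \sum_{i\in J}p\cdot x_i\ >\ \tfrac12\sum_{i\in J}\pi_i\ =\ p\cdot\mathbf 1,$$

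a contradiction. ■

## 4. Objectives Defined Only on the Feasible Set

In Ref.1 the objectives need not extend beyond $S$. For such problems, (N) is sufficient by Theorem 3.1, and its restriction to deep notches is necessary by Theorem 2.1(b). In two cases the conditions coincide.

**Corollary 4.1** *Let $Y\subset R^n$ be compactly generated, and let $P$ be its set of maximal points.*

*(a) If $n=2$, then $Y$ satisfies (N), so $P$ is an efficient frontier.*

*(b) Let $n=3$, and suppose that each coordinate attains its maximum over $P$ at a single point. Then $P$ is the efficient frontier of a problem (1) with objectives continuous and quasiconcave on $S$ if and only if $Y$ satisfies (N).*

**Proof.** It suffices to consider notches in $Q^3$.

(a) In a $t$-notch, $y_i<c_i$ for some $i$. Then $z_i>c_i$, so the other index $j$ has $z_j<c_j$ and $y_j\ge c_j+t$. Suppose that a second $t$-notch $(y',z',c')$ has a nonempty $i$-th interval to the right of $[y_i,c_i)$. Then $y_i'\ge c_i$, hence $y_j'<c_j$ and $c_j'<c_j-t$. So there are at most $2(1+1/t)$ pairwise disjoint $t$-notches.

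(b) We show that, for each $t$, all $t$-notches are deep $t'$-notches for some fixed $t'\in(0,t]$. At most one index $j$ has $\max(y_j,z_j)<c_j+t$, since otherwise $y\ge c$ or $z\ge c$. So if the claim fails, there are $t$-notches with the same such $j$ and with $c_j^\nu\to\max_Zy_j$.

Let $v$ be the point of $P$ which maximizes coordinate $j$. Every limit point of $y^\nu$ or $z^\nu$ is at most $v$. For $i\ne j$ we have $\max(y_i^\nu,z_i^\nu)\ge c_i^\nu+t$. Hence $c^\nu\le v$ for large $\nu$, which is impossible. Now apply Theorems 2.1(b) and 3.1. ■

The open set in Theorem 3.1(i) cannot be dropped in general.

**Example 4.1** On $S=[0,1]^2$ let $v(a,b)=\max\{s\in[0,1]:s(3a-1+s)\le b\}$. This function is continuous and quasiconcave. It satisfies $v(0,b)=1$, $v(1,b)\ge b/3$, and $v(a,b)\le2b$ for $a\ge\frac12$. Let $b_\nu=10^{-\nu}$, $\nu\ge1$. Let $\chi$ be continuous and nondecreasing on $[0,1]$, with $\chi(1)=1$ and $\chi=b_\nu$ on $[b_\nu/3,2b_\nu]$. For

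$$F(a,b)=\big(\chi(v(a,b)),\ \chi(v(1-a,b)),\ -b\big),$$

the triples $y=(1,b_\nu,-b_\nu)$, $z=(b_\nu,1,-b_\nu)$, $c=(2b_\nu,2b_\nu,-b_\nu)$ are pairwise disjoint $\frac12$-notches of the outcome set.

Finally, the obstruction in Theorem 2.1 is due to finite dimension alone.

**Proposition 4.1** *Every compactly generated set is the outcome set of continuous quasiconcave functions on a compact, convex, metrizable subset of a locally convex space.*

**Proof.** Let $S$ be the set of probability measures on $Z$, with the weak\* topology, and put

$$f_i(\mu)=\max\Big\{s\in[0,1]:\mu\{y_i<s\}\le\frac{1-s}{n+1}\Big\}.$$

The sets $\{f_i\ge s\}$ are closed and convex. The sets $\{f_i>s\}=\{\mu:\mu\{y_i\le s\}<(1-s)/(n+1)\}$ are open. The Dirac measure at $y$ has outcome $y$. For any $\mu$, the $n$ sets $\{y_i<f_i(\mu)\}$ have total mass less than $1$, so some $y\in Z$ satisfies $y\ge F(\mu)$. ■

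## 5. Conclusion

Without semistrictness the efficient frontier need not be connected, but from three objectives on it is not arbitrary. For objectives that are continuous and quasiconcave on an open convex neighbourhood of the feasible set, condition (N) is exactly what remains, and a number of variables depending only on $n$ always suffices.

Two questions are left open. The first is to close the gap between (N) and its restriction to deep notches when the objectives are defined on $S$ only, outside the cases of Corollary 4.1. Example 4.1 shows that (N) itself is not the answer there. The second is the true order of $m(n)$. The bound given by our induction is large, and we have made no attempt to reduce it.

## References

1. **DANIILIDIS, A., HADJISAVVAS, N., and SCHAIBLE, S.,** *Connectedness of the Efficient Set for Three-Objective Quasiconcave Maximization Problems*, Journal of Optimization Theory and Applications, Vol. 93, pp. 517-524, 1997.

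2. **SCHAIBLE, S.,** *Bicriteria Quasiconcave Programs*, Cahiers du Centre d'Etudes de Recherche Opérationnelle, Vol. 25, pp. 93-101, 1983.

3. **BENOIST, J.,** *Connectedness of the Efficient Set for Strictly Quasiconcave Sets*, Journal of Optimization Theory and Applications, Vol. 96, pp. 627-654, 1998.

4. **BENOIST, J.,** *Contractibility of Efficient Frontier of Simply Shaded Sets*, Journal of Global Optimization, Vol. 25, pp. 321-335, 2003.

5. **WARBURTON, A.R.,** *Quasiconcave Vector Maximization: Connectedness of the Sets of Pareto-Optimal and Weak Pareto-Optimal Alternatives*, Journal of Optimization Theory and Applications, Vol. 40, pp. 537-557, 1983.

6. **BILLERA, L.J., and BIXBY, R.E.,** *A Characterization of Pareto Surfaces*, Proceedings of the American Mathematical Society, Vol. 41, pp. 261-267, 1973.

7. **WEBER, R.J.,** *Attainable Sets of Quasiconcave Markets*, Proceedings of the American Mathematical Society, Vol. 64, pp. 104-111, 1977.

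8. **WEBER, R.J.,** *Attainable Sets of Quasiconcave Markets, II: Convexifiable Sets*, Mathematics of Operations Research, Vol. 3, pp. 257-264, 1978.

9. **BILLERA, L.J., and WEBER, R.J.,** *Dense Families of Low-Complexity Attainable Sets of Markets*, Journal of Mathematical Economics, Vol. 6, pp. 67-73, 1979.

10. **GYÁRFÁS, A., and LEHEL, J.,** *A Helly-Type Problem in Trees*, Combinatorial Theory and Its Applications, North-Holland, Amsterdam, pp. 571-584, 1970.

11. **DEKEL, E.,** *An Axiomatic Characterization of Preferences under Uncertainty: Weakening the Independence Axiom*, Journal of Economic Theory, Vol. 40, pp. 304-318, 1986.

12. **ASSOUAD, P.,** *Plongements Lipschitziens dans $R^n$*, Bulletin de la Société Mathématique de France, Vol. 111, pp. 429-448, 1983.
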